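\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\cnormal}{\mathsf{CN}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ep}{\varepsilon}

\title{Linear Regression under Arbitrary Linear Dependence:\\
The Cost of Learning up to a Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precise formulas for regression with dependent covariates are known when the dependence is weak or has a product structure. We ask what remains true with neither restriction. For every centered Gaussian design and every prior with a second moment, we show that the optimal cumulative prediction loss is within a factor of three of a rate--distortion functional of the design's covariance. The result holds for all sample sizes and dimensions, with no mixing, stationarity or stability assumption. It also determines the minimax regret of every compact parameter set, and it extends to families of centered Gaussian processes with feedback. For complex designs the factor is two, which is optimal. The proof rests on an entropy inequality for mixtures of complex Gaussians, which we derive from Yau's solution of the complex Monge--Amp\`ere equation. For ridge regression, we show that the fixed-point equation of the asymptotic theory gives the in-sample error up to constants under every linear dependence with bounded kurtosis. For Gaussian designs it overstates the information by at most a factor of two, and this factor is sharp.
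\end{abstract}

\section{Introduction}
How costly is it to learn a linear model from one dependent sequence of covariates? For independent samples there are two classical answers. Metric entropy gives the optimal loss of a general parameter set up to constants \cite{HO,YB}. Random matrix theory gives the exact loss of ridge regression in the proportional limit.

The second answer has recently been extended to dependent data. Moniri and Hassani \cite{MH} study designs $X=AZB$, where $Z$ has independent entries, and express the error of ridge regression through a fixed-point equation. They also observe that dependence moves the transition to overparameterization. In their model all features share one temporal covariance. Later work allows finitely many stable autoregressive blocks \cite{TLB,LT}. Many designs of interest in control have no such structure. Features may combine unit roots, explosive modes and long memory, or they may be lagged copies of one signal.

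This paper allows any linear dependence. We identify a functional of the prior and of the design's covariance that equals the optimal cumulative loss up to a factor of three, for every centered Gaussian design. The functional measures the cost of approximating the true model by working models with \emph{correlated} noise. That such approximations give an upper bound is easy. Our main contribution is the converse: no forecaster does substantially better. We then return to ridge regression and determine how far the fixed-point equation can be trusted. Its prediction for the information is always within a factor of two for Gaussian designs. Some loss of precision is unavoidable, since we exhibit designs for which the equation predicts exact recovery while almost half of the signal is unidentifiable.

\section{Preliminaries}
We observe covariates $x_1,\dots,x_n\in\R^d$, which form the rows of $X\in\R^{n\times d}$, and responses
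\begin{equation}\label{eq:model}
y=X\beta+\ep,\qquad \ep\sim\normal(0,I_n),
\end{equation}
with $\ep$ independent of $X$. Gaussian noise with any known nonsingular covariance reduces to this case, because whitening preserves the following condition.

\begin{condition}[Covariate Structure]\label{c:X}
$X=\sum_{k=1}^N z_kA_k$, where $A_1,\dots,A_N\in\R^{n\times d}$ are deterministic and $z_1,\dots,z_N$ are independent with mean zero and variance one. The design is called Gaussian if the $z_k$ are standard normal.
\end{condition}

Nothing is assumed about the $A_k$. Every centered Gaussian matrix has this form, and so does $AZB$ when $Z$ has independent standardized entries. We record the covariance of the design in the two adjoint maps
\[
\Phi(M):=\E\, XMX^\top=\sum_kA_kMA_k^\top,\qquad \Phi^*(H):=\E\, X^\top HX=\sum_kA_k^\top HA_k .
\]
Thus $\Phi(vv^\top)$ is the temporal covariance of the scalar series $\langle x_t,v\rangle$.

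\begin{condition}[Random Coefficient]\label{c:P}
The coefficient $\beta$ is independent of $(X,\ep)$, and its law $P$ has a finite second moment.
\end{condition}

Our main measure of performance is cumulative prediction loss. At time $t$ a forecaster knows $x_1,\dots,x_t$ and $y_1,\dots,y_{t-1}$, and announces a density $q_t$ for $y_t$. Its regret is
\[
\operatorname{Reg}(q,\beta):=\E_{X,\ep}\sum_{t=1}^n\log\frac{p_\beta(y_t\mid x_t)}{q_t(y_t)},
\]
where $p_\beta$ is the true conditional density. The Bayes forecaster minimizes the average regret under $P$, and the minimum is the mutual information
\[
\cI(P):=I(\beta;y\mid X).
\]
For a set $\Theta\subset\R^d$, the minimax regret and the minimax in-sample squared error are
\[
\mathcal V(\Theta):=\inf_q\sup_{\beta\in\Theta}\operatorname{Reg}(q,\beta),\qquad
\mathcal M(\Theta):=\inf_{\hat\beta}\sup_{\beta\in\Theta}\E\|X(\hat\beta-\beta)\|^2 .
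\]

\subsection{Related Work}
Exact risk formulas for ridge regression with dependent samples cover separable covariances \cite{AZP,MH}, right-rotationally invariant designs \cite{LLS} and block autoregressive designs \cite{LT}. For non-Gaussian priors, the limit of $\cI(P)$ is known for independent Gaussian designs \cite{RP,BDMK}, for certain matrix products \cite{BMMK}, for rotationally invariant matrix priors \cite{XMZK} and for block autoregressive designs \cite{TLB}. For a general Gaussian matrix, \cite{BBvH} shows that the fixed-point equation is accurate when the covariance of the entries has small operator norm. These results give exact leading constants under structural assumptions. We give up the exact constant and remove those assumptions.

In control, non-asymptotic guarantees that avoid or weaken mixing are usually based on small-ball or hypercontractivity conditions \cite{SMTJR,ZT,TFS}. Their lower bounds typically concern a hard family of processes. Our upper and lower bounds match for each Gaussian process separately.

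Upper bounds on regret by covering, resolvability and rate--distortion arguments are classical \cite{BC,HO,YB,JV}, and ours is one of these. Haussler and Opper \cite{HO} also give a general lower bound through pairwise affinities. Section~\ref{s:ex} shows that in our setting both covering within the model and the pairwise lower bound can be off by unbounded factors.

Our results for ridge regression are related to two other subjects. The rank of a generic matrix in a linear space is at least half of the noncommutative rank \cite{Fl,FR}, and exterior multiplication shows that this is sharp \cite{DM}. Theorem~\ref{t:ridge}(b) is a version of that fact at a positive noise level, and we use the same extremal example. Theorem~\ref{t:ridge}(a) is close in spirit to the noncommutative Khintchine inequalities below exponent two \cite{HM,PR,Ca}. Its proof borrows the idea of operator scaling \cite{Gur}.

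Finally, our entropy inequality is a relative of the endpoint multilinear Kakeya inequality \cite{BCT,Guth,Zh} and of Serre's inequality for divergence-free positive tensors \cite{Se}. The device of solving a Monge--Amp\`ere equation and then comparing a determinant with a trace appears in \cite{Se} in the real case and in \cite{De} in the complex case. We are not aware of an earlier statement of Theorem~\ref{t:ent}, or of a use of this device in regression.

\section{Main Results}
We begin with the upper bound, which suggests the right functional. Let $W$ be any side information about $\beta$, with $(\beta,W)$ independent of $(X,\ep)$, and put $C_W:=\Cov(\beta\mid W)$. The chain rule, the maximum entropy property of the Gaussian law and Jensen's inequality give
\begin{align}
\cI(P)&\le I(\beta;W)+I(\beta;y\mid X,W)\le I(\beta;W)+\tfrac12\E\log\det(I+XC_WX^\top)\nonumber\\
&\le I(\beta;W)+\tfrac12\E\log\det\big(I+\Phi(C_W)\big).\label{eq:upper}
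\end{align}
We therefore define
\begin{equation}\label{eq:C}
\cC(P):=\inf_W\Big\{I(\beta;W)+\tfrac12\E\log\det\big(I+\Phi(C_W)\big)\Big\}.
\end{equation}
The first term is the cost of describing $\beta$ approximately. The second is the cost of treating the remaining error as Gaussian noise with its own temporal covariance. No random matrix appears in \eqref{eq:C}.

\subsection{Bayes and Minimax Loss}

\begin{theorem}[Characterization of the Loss]\label{t:main}
Assume Conditions~\ref{c:X} and~\ref{c:P}, with a Gaussian design. For all $n$ and $d$,
\[
\cI(P)\le \cC(P)\le 3\,\cI(P),
\]
and $3$ cannot be replaced by a number smaller than $2$. In the complex model $\cI(P)\le\cC(P)\le2\,\cI(P)$, and $2$ is optimal.
\end{theorem}

In the complex model, $\beta$ and the $A_k$ are complex, and the $z_k$ and $\ep_t$ are standard circular complex Gaussians. Transposes become adjoints, and the factor $\frac12$ in \eqref{eq:C} is dropped.

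\paragraph{Proof Sketch.} We let $W$ consist of two independent runs of the experiment with the same $\beta$. Then $I(\beta;W)\le2\,\cI(P)$. Given $\beta$, the two runs are the real and imaginary parts of a complex Gaussian vector. Theorem~\ref{t:ent} below, applied to this vector, gives
\begin{equation}\label{eq:two}
\E\log\det\big(I+\Phi(C_W)\big)\le I(\beta;W).
\end{equation}
The details are in Appendix~\ref{a:main}.\hfill$\blacksquare$

\medskip
The minimax version takes the form of a covering problem. A \emph{working model} is a pair $\omega=(b,H)$ with $b\in\R^d$ and $H\succ0$. It stands for the law $y\mid X\sim\normal(Xb,H^{-1})$. The divergence from the true law to this one, averaged over $X$, is
\[
\ell(\beta;\omega)=\tfrac12(\beta-b)^\top\Phi^*(H)(\beta-b)+\tfrac12\big(\tr H-n-\log\det H\big).
\]
For a probability measure $Q$ on working models, define
\[
\rho_Q(\beta):=-\log\int e^{-\ell(\beta;\omega)}\,Q(d\omega),\qquad
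\cC(\Theta):=\inf_Q\sup_{\beta\in\Theta}\rho_Q(\beta).
\]
This is a soft, fractional covering entropy of $\Theta$ by ellipsoids. Each ellipsoid may discount some directions in time, at a price that is logarithmic in the discount.

\begin{corollary}[Minimax Loss]\label{c:minimax}
For every Gaussian design and every compact $\Theta\subset\R^d$,
\[
\tfrac13\,\cC(\Theta)\le\mathcal V(\Theta)\le\cC(\Theta).
\]
If $\Theta$ is also star-shaped about the origin, then for every $a\in(0,1)$,
\[
\frac{\cC(\Theta)-3\,\cC(a\Theta)}{3\log(1/a)}\le\mathcal M(\Theta)\le2\,\cC(\Theta).
\]
\end{corollary}

The first statement needs no further assumption. The second determines the squared error up to constants whenever $\cC(a\Theta)\le\cC(\Theta)/6$ for a fixed $a$. This is the analogue of the richness condition used for independent samples in \cite{YB}.

\subsection{An Entropy Inequality}
We write $\cnormal(0,\Sigma)$ for the circular complex Gaussian law with $\E\zeta\zeta^*=\Sigma$.

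\begin{theorem}[Entropy of Complex Gaussian Mixtures]\label{t:ent}
Let $\Sigma$ be a random Hermitian positive definite $p\times p$ matrix with $\E\tr\Sigma<\infty$ and $\E|\log\det\Sigma|<\infty$. Let $\zeta\mid\Sigma\sim\cnormal(0,\Sigma)$. Then
\[
\E\log\det\E[\Sigma\mid\zeta]-\E\log\det\Sigma\le I(\Sigma;\zeta).
\]
\end{theorem}

To see what this says, draw a second sample $\zeta'$ with the same $\Sigma$. The differential entropies satisfy $h(\zeta'\mid\zeta)\le h(\zeta)$. The theorem states that this remains true when $h(\zeta'\mid\zeta)$ is increased to the entropy of the Gaussian law with the same conditional covariance. Geometrically, if the ellipsoids through a typical point span many directions, then their union is large.

The real analogue is false with any constant. Let $\Sigma$ be uniform on $\{1,s\}$ and $v\mid\Sigma\sim\normal(0,\Sigma)$. Then $I(\Sigma;v)\le\log2$. The posterior odds of $s$ are at least $s^{-1/2}$, so $\hat\Sigma:=\E[\Sigma\mid v]\ge\sqrt s/2$. The left side equals $\E[\Sigma/\hat\Sigma-1-\log(\Sigma/\hat\Sigma)]$. Its integrand is nonnegative, and it diverges on $\{\Sigma=1\}$ as $s\to\infty$. This is why we use two runs.

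\paragraph{Proof Sketch.} Yau's theorem provides a plurisubharmonic function of logarithmic growth whose complex Hessian $G$ has determinant proportional to a prescribed density. We take this density close to that of $\zeta$. Logarithmic growth forces $\E\tr(\Sigma\, G(\zeta))\le1$, whatever the size and shape of $\Sigma$. Comparing the determinant of $\E[\Sigma\mid\zeta]\,G(\zeta)$ with its trace gives the inequality up to an additive $1+\frac12\log p$. Tensorization removes that term. The details are in Appendix~\ref{a:ent}.\hfill$\blacksquare$

\subsection{Universality}
The functional $\cC$ is monotone in $\Phi$, and \eqref{eq:upper} does not use Gaussianity. This gives a comparison principle, and universality up to constants. Subscripts indicate the design.

\begin{corollary}\label{c:univ}
Assume Conditions~\ref{c:X} and~\ref{c:P}.
\begin{enumerate}
\item[(a)] If $G$ is a Gaussian design with $\Cov(Xv)\preceq\Cov(Gv)$ for every $v\in\R^d$, then $\cI_X(P)\le3\,\cI_G(P)$.
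\item[(b)] If each $z_k$ is the sum of a $\normal(0,1/K)$ variable and an independent variable, where $K\ge2$, then $\cI_X(P)\le\cC_X(P)\le3K\,\cI_X(P)$.
\end{enumerate}
\end{corollary}

Part (b) allows heavy tails, but some smoothness is necessary. Take $n=1$, let $x_1$ be uniform on $\{\pm1\}^d$, and let $\beta$ be uniform on $\{0,s\}^d$. Then $\langle x_1,\beta\rangle$ takes at most $2d+1$ values, so $\cI(P)\le\log(2d+1)$. A Gaussian $x_1$ has the same $\Phi$ and gives $\cI(P)\to d\log2$ as $s\to\infty$. For Gaussian priors this obstruction disappears, as we show next.

\subsection{Ridge Regression and the Fixed-Point Equation}
Let $\beta\sim\normal(0,\alpha^2I/d)$, as in \cite{MH}. Optimally tuned ridge regression is then the posterior mean. We replace $X$ by $\alpha X/\sqrt d$, so that the prior becomes $\normal(0,I)$, and put
\[
D:=\E\tr\big[X^\top X(I+X^\top X)^{-1}\big],\qquad F:=\E\log\det(I+X^\top X).
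\]
The in-sample squared error is $D$, and $\cI(P)=F/2$. The estimation error in the original units is $\alpha^2(1-D/d)$. For a general $\Phi$, the fixed-point equation is the matrix Dyson equation \cite{HRS}
\begin{equation}\label{eq:fp}
C=\big(I+\Phi^*(H)\big)^{-1},\qquad H=\big(I+\Phi(C)\big)^{-1}.
\end{equation}
It has a unique positive definite solution, and its predictions for $D$ and $F$ are
\[
\bar D:=\tr(I-C),\qquad\bar F:=-\log\det C-\log\det H-\bar D .
\]

\begin{theorem}[Accuracy of the Fixed Point]\label{t:ridge}
Assume Condition~\ref{c:X}.
\begin{enumerate}
\item[(a)] If $\E z_k^4\le\mu$ for all $k$, where $\mu\ge3$, then
\[
\frac{\bar D}{1+\mu}\le D\le3\bar D\qquad\text{and}\qquad\frac{\bar F}{1+\mu}\le F\le\bar F+\bar D\le2\bar F .
\]
\item[(b)] If the design is Gaussian, then $F\ge\bar F/2$. The constant $1/2$ is optimal.
\end{enumerate}
\end{theorem}

Thus the fixed point gives the correct order of the in-sample error, the information and the explained variance $\alpha^2D/d$. It need not give the order of the estimation error $\alpha^2(1-D/d)$, as Example~3 shows.

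\paragraph{Proof Sketch.} The matrix $H^{1/2}XC^{1/2}$ has smaller singular values than $X$, and its row and column covariances are at most the identity. A fourth moment bound then gives the lower bounds in (a). For (b), we write $\bar F$ as the minimum of a potential and evaluate that potential at the random resolvents of a complexified design. The details are in Appendix~\ref{a:ridge}.\hfill$\blacksquare$

\subsection{Feedback}
In an autoregression the noise enters later covariates, so \eqref{eq:model} does not apply. However, a whole trajectory is still a centered Gaussian vector whose covariance depends on the unknown system. The same is true of partially observed linear systems. The next theorem covers these models, stable or not.

\begin{theorem}\label{t:feedback}
Let $\Sigma$ be a real random matrix satisfying the assumptions of Theorem~\ref{t:ent}. Given $\Sigma$, let $v_1,v_2,\dots$ be independent with law $\normal(0,\Sigma)$. Then
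\[
I(\Sigma;v_1)\le\inf_W\Big\{I(\Sigma;W)+\E\KL\big(\normal(0,\Sigma)\,\|\,\normal(0,\E[\Sigma\mid W])\big)\Big\}\le3\,I(\Sigma;v_1).
\]
Moreover, for every even $m\ge2$, the estimate $\hat\Sigma_m:=\E[\Sigma\mid v_1,\dots,v_m]$ satisfies
\[
\E\KL\big(\normal(0,\Sigma)\,\|\,\normal(0,\hat\Sigma_m)\big)\le\frac{I(\Sigma;v_1,\dots,v_m)}{m}.
\]
\end{theorem}

The first statement characterizes the optimal regret along one trajectory. For a prior on $L$ systems, the second says that two trajectories suffice to fit a single Gaussian model whose expected excess loss over an entire new trajectory is at most $\frac12\log L$. The example after Theorem~\ref{t:ent} shows that no bound in terms of $L$ holds for $m=1$.

\section{Special Cases}

\paragraph{Case 1: $X=AZB$.} Here $\Phi(M)=\tr(BMB^\top)\,AA^\top$. The solution of \eqref{eq:fp} has the form $C=(I+B^\top B/\kappa)^{-1}$, and eliminating $H$ gives the scalar equation for $\kappa$ in \cite{MH}. For a general compact $\Theta$, let $\mathcal N(\delta)$ be the $\delta$-covering number of $B\Theta$. Let $a_1,\dots,a_n$ be the eigenvalues of $AA^\top$, and put
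\[
\Lambda(\delta):=\tfrac12\sum_i\log(1+a_i\delta^2),\qquad r_*:=\inf_{\delta>0}\{\log\mathcal N(\delta)+\Lambda(\delta)\}.
\]
Then $r_*/8-\log2\le\cC(\Theta)\le r_*$; see Appendix~\ref{a:ex}. For $1/n\le\delta\le1$, independent samples have $\Lambda(\delta)\asymp n\delta^2$, whereas a random walk has $\Lambda(\delta)\asymp n\delta$. In this case all the matrices $\Phi(vv^\top)$ are proportional, so a single $H$ suffices.

\paragraph{Case 2: Independent features.} Suppose that feature $j$ has temporal covariance $T_j$. Then $\Phi(M)=\sum_jM_{jj}T_j$, and \eqref{eq:fp} becomes
\[
c_j=\frac1{1+\tr(T_jH)},\qquad H=\Big(I+\sum_jc_jT_j\Big)^{-1}.
\]
This system is asymptotically exact for finitely many stable autoregressive blocks \cite{LT}. By Theorem~\ref{t:ridge}, it gives $D$ and $F$ up to constants for arbitrary $T_j$, including those with unit or explosive roots.

\paragraph{Case 3: Lagged inputs.} Let $x_t=(u_t,\dots,u_{t-d+1})$ for a centered Gaussian input $u$, so that $\beta$ is an impulse response. The design contains only $n+d-1$ distinct random variables. Corollary~\ref{c:minimax} gives the minimax regret of any compact class of impulse responses, for any such input.

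\subsection{Examples}\label{s:ex}
The first two examples show why simpler functionals fail. The third proves the sharpness claims. The calculations are in Appendix~\ref{a:ex}.

\medskip\noindent\textbf{Example 1 (One working covariance is not enough):} Let $d=n^2$ and split $\beta$ into blocks $\beta_1,\dots,\beta_n\in\R^n$. Let the $x_t$ be independent, with $x_t$ standard normal on block $t$ and zero elsewhere. Take the convex set $\Theta=\{\sum_t\|\beta_t\|\le\sqrt n\}$. Then $\cC(\Theta)=O(\sqrt n\log n)$. If all working models must share the same $H$, the value is at least of order $n$. This includes covering within the model, which is the choice $H=I$.

\medskip\noindent\textbf{Example 2 (Pairwise bounds are not enough):} Let $X=\operatorname{diag}(z_1,\dots,z_n)$ be Gaussian, and let $\beta$ be uniform on $\{\sqrt{\log n}\,e_j:j\le n\}$. Then $\cI(P)\asymp\log n$. The lower bound from pairwise Hellinger affinities between the laws of $(X,y)$ is only $O(\log\log n)$.

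\medskip\noindent\textbf{Example 3 (Exterior multiplication):} Let $z\sim\normal(0,I_{2r+1})$, and let $X$ be the matrix of the map
\[
\textstyle\bigwedge^r\R^{2r+1}\to\bigwedge^{r+1}\R^{2r+1},\qquad \beta\mapsto\sqrt{s/(r+1)}\;z\wedge\beta .
\]
Then $n=d$ and $\Phi(I)=\Phi^*(I)=sI$. Hence \eqref{eq:fp} has the same solution as for a square design with independent entries, and it predicts that $1-D/d\to0$ as $s\to\infty$. In fact
\[
1-\frac Dd\to\frac r{2r+1}\qquad\text{and}\qquad\frac F{\bar F}\to\frac{r+1}{2r+1}.
\]
For large $r$, almost half of the signal is lost at the predicted interpolation threshold.

\section{Conclusions}
For Gaussian designs, the optimal cumulative loss of linear regression equals a rate--distortion functional of the covariance up to a factor of three. This holds for every dependence structure, and in both the Bayes and the minimax formulation. For ridge regression, the fixed-point equation remains valid up to constants under arbitrary linear dependence. Two questions are left open. The best constant in Theorem~\ref{t:main} for real designs lies between two and three. Also, for general parameter sets our characterization of the squared error, unlike that of the regret, uses a richness condition.

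\appendix
\section{Proof of Theorem~\ref{t:ent}}\label{a:ent}
View $\CC^p$ as the standard affine chart of the projective space $\mathbb{CP}^p$. The Fubini--Study form is $\omega_0=i\partial\bar\partial\log(1+\|w\|^2)$. Its normalized volume has Lebesgue density
\[
q_0(w)=\frac{p!}{\pi^p}\,(1+\|w\|^2)^{-(p+1)} .
\]
We use the following case of Yau's theorem \cite{Yau}.

\medskip\noindent\emph{If $f$ is a smooth real function on $\mathbb{CP}^p$ with $\int e^f\omega_0^p=\int\omega_0^p$, then there is a smooth real function $u$ on $\mathbb{CP}^p$ such that $\omega_0+i\partial\bar\partial u$ is positive and $(\omega_0+i\partial\bar\partial u)^p=e^f\omega_0^p$.}

\medskip\noindent Fix such an $f$. On the chart, put $\varphi(w):=\log(1+\|w\|^2)+u(w)$ and $G:=[\partial^2\varphi/\partial\bar w_j\partial w_k]_{j,k}$. The complex Hessian of $\log(1+\|w\|^2)$ has determinant $(1+\|w\|^2)^{-(p+1)}$. Hence
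\begin{equation}\label{eq:MA}
G\succ0,\qquad\det G=\frac{\pi^p}{p!}\,e^fq_0 .
\end{equation}
The function $u$ is bounded. The first and second derivatives of $\varphi$ are bounded on $\CC^p$, because $u(w)=U(1,w)$ for a smooth function $U$ on $\CC^{p+1}\setminus\{0\}$ that is homogeneous of degree zero.

\subsection{A Trace Bound for Every Covariance}
Fix a value of $\Sigma$, and let $\zeta\sim\cnormal(0,\Sigma)$. Define $g(\tau):=\E\,\varphi(e^{\tau/2}\zeta)$ for $\tau\in\R$. Gaussian integration by parts gives $g'(0)=\E\tr(\Sigma\, G(\zeta))$.

For each $w$, the function $\xi\mapsto\varphi(\xi w)$ is subharmonic on $\CC$, since $G\succeq0$. Its mean over the circle $|\xi|=e^{\tau/2}$ is therefore convex in $\tau$. The law of $\zeta$ is invariant under multiplication by $e^{i\theta}$, so $g$ is convex. Moreover,
\[
g(\tau)\le\log(1+e^\tau\tr\Sigma)+\max u=\tau+O(1)\qquad\text{as }\tau\to\infty .
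\]
A convex function with this growth has slope at most one everywhere. Averaging over $\Sigma$, and writing $S:=\E[\Sigma\mid\zeta]$, we get
\begin{equation}\label{eq:trace}
\E\tr(S\,G(\zeta))=\E\tr(\Sigma\, G(\zeta))\le1 .
\end{equation}

\subsection{From the Trace to the Determinant}
The matrix $pSG(\zeta)$ has positive eigenvalues, so $\log\det(pSG(\zeta))\le p\tr(SG(\zeta))-p$. By \eqref{eq:MA} and \eqref{eq:trace},
\begin{equation}\label{eq:det}
\E\log\det S\le\log\frac{p!}{(\pi p)^p}-\E f(\zeta)-\E\log q_0(\zeta).
\end{equation}
All terms are finite. Indeed, $\E\|\zeta\|^2<\infty$, and $\E\log\det\Sigma\le\E\log\det S\le\log\det\E\Sigma$ by Jensen's inequality.

Next we optimize over $f$. On the compact space $\mathbb{CP}^p$, the Donsker--Varadhan formula states that $\KL(\operatorname{law}(\zeta)\,\|\,q_0)$ is the supremum of $\E f(\zeta)$ over continuous $f$ with $\int e^fq_0=1$. By uniform approximation, smooth $f$ give the same supremum. This divergence equals $-h(\zeta)-\E\log q_0(\zeta)$. Hence \eqref{eq:det} gives
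\[
\E\log\det S\le\log\frac{p!}{(\pi p)^p}+h(\zeta).
\]
Now $h(\zeta)=I(\Sigma;\zeta)+p\log(\pi e)+\E\log\det\Sigma$, and $p!\le e\sqrt p\,(p/e)^p$. Therefore
\begin{equation}\label{eq:loss}
\E\log\det S-\E\log\det\Sigma\le I(\Sigma;\zeta)+1+\tfrac12\log p .
\end{equation}

\subsection{Tensorization}
Take $m$ independent copies $(\Sigma_j,\zeta_j)$ of the pair $(\Sigma,\zeta)$. Apply \eqref{eq:loss} in dimension $mp$ to $\operatorname{diag}(\Sigma_1,\dots,\Sigma_m)$ and $(\zeta_1,\dots,\zeta_m)$. The conditional mean is block diagonal, with blocks $\E[\Sigma_j\mid\zeta_j]$. So the left side and the mutual information are both multiplied by $m$, while the error term becomes $1+\frac12\log(mp)$. Dividing by $m$ and letting $m\to\infty$ proves the theorem.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{t:main} and Its Consequences}\label{a:main}

\subsection{Theorem~\ref{t:main}}
The inequality $\cI(P)\le\cC(P)$ is \eqref{eq:upper}. For the converse, put $B_\beta:=[A_1\beta\,|\cdots|\,A_N\beta]\in\R^{n\times N}$, so that $X\beta=B_\beta z$. Given $\beta$, the vector $v:=(z,y)$ is centered Gaussian with covariance
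\[
\Sigma_\beta=\begin{bmatrix}I_N&B_\beta^\top\\B_\beta&I_n+B_\beta B_\beta^\top\end{bmatrix}.
\]
We have $\det\Sigma_\beta=1$, and $\E\tr\Sigma_\beta<\infty$ by Condition~\ref{c:P}. Also $I(\beta;v)=I(\beta;y\mid z)=\cI(P)$.

Let $v_1,v_2$ be conditionally independent copies of $v$ given $\beta$, and set $W:=(v_1+iv_2)/\sqrt2$. Then $W\mid\beta\sim\cnormal(0,\Sigma_\beta)$. Conditional independence gives $I(\beta;W)\le2\,\cI(P)$. Let $\bar\beta:=\E[\beta\mid W]$. Since $B_\beta$ is linear in $\beta$, the Schur complement of the block $I_N$ in $\E[\Sigma_\beta\mid W]$ is
\[
I+\E[B_\beta B_\beta^\top\mid W]-B_{\bar\beta}B_{\bar\beta}^\top=I+\sum_kA_kC_WA_k^\top=I+\Phi(C_W).
\]
Theorem~\ref{t:ent} now gives \eqref{eq:two}. Hence $\cC(P)\le\frac32I(\beta;W)\le3\,\cI(P)$.

In the complex model, \eqref{eq:upper} holds without the factors $\frac12$. The vector $v$ is already circular complex Gaussian given $\beta$. Taking $W=v$ gives $\cC(P)\le2I(\beta;W)=2\,\cI(P)$. The sharpness claims are proved in Appendix~\ref{a:ex}.\hfill$\blacksquare$

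\subsection{Corollary~\ref{c:minimax}}
We first show that
\begin{equation}\label{eq:gibbs}
\cC(P)=\inf_Q\E\,\rho_Q(\beta).
\end{equation}
We use two facts. First, for any $W$, the minimum of $\E[\ell(\beta;b,H)\mid W]$ over $(b,H)$ equals $\frac12\log\det(I+\Phi(C_W))$. It is attained at $b=\E[\beta\mid W]$ and $H=(I+\Phi(C_W))^{-1}$. Second, the Gibbs variational principle gives
\[
\rho_Q(\beta)=\min_{Q'}\Big\{\KL(Q'\|Q)+\int\ell(\beta;\omega)\,Q'(d\omega)\Big\}.
\]
Given $Q$, draw $\omega$ from the minimizing $Q'$ and take $W=\omega$. Since $\E\KL(Q'\|Q)\ge I(\beta;\omega)$, we get $\E\rho_Q(\beta)\ge\cC(P)$. Conversely, given $W$, let $\omega$ be the minimizing pair and let $Q$ be its law. Then $\E\rho_Q(\beta)\le I(\beta;\omega)+\E\,\ell(\beta;\omega)$, which is at most the objective in \eqref{eq:C}. This proves \eqref{eq:gibbs}.

We use Fan's minimax theorem \cite{Fan} in the following form. Suppose that a real function on a product of convex sets is concave and continuous in the first variable, which ranges over a compact Hausdorff set, and convex in the second. Then the supremum over the first variable commutes with the infimum over the second. Here $\rho_Q(\beta)$ is continuous in $\beta$ and convex in $Q$, and the priors on $\Theta$ form a weakly compact set. Therefore
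\[
\cC(\Theta)=\sup_{P\text{ on }\Theta}\cC(P).
\]
It follows from Theorem~\ref{t:main} that $\mathcal V(\Theta)\ge\sup_P\cI(P)\ge\cC(\Theta)/3$.

For the upper bound, let $p_\omega(y\mid X)$ be the density of the working model $\omega$. Under the mixture $\int p_\omega\,Q(d\omega)$, the law of $y_1,\dots,y_t$ depends only on $x_1,\dots,x_t$. Its conditional densities thus define a forecaster. By convexity of the map $f\mapsto\log\int e^f\,dQ$, the regret of this forecaster is
\[
-\E\log\int e^{\log(p_\omega/p_\beta)}\,Q(d\omega)\le-\log\int e^{\E\log(p_\omega/p_\beta)}\,Q(d\omega)=\rho_Q(\beta).
\]
Hence $\mathcal V(\Theta)\le\cC(\Theta)$.

We turn to the squared error. For a prior $P$ on $\Theta$, let $e_P(t)$ be the minimum mean squared error in estimating $X\beta$ from $X$ and $\sqrt t\,X\beta+\ep$. It is nonincreasing in $t$. The I-MMSE identity \cite{GSV} states that
\[
I(\beta;\sqrt t\,X\beta+\ep\mid X)=\tfrac12\int_0^te_P(t')\,dt' .
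\]
In particular $e_P(1)\le2\,\cI(P)\le2\,\cC(\Theta)$. Fan's theorem, applied to estimators with values in the convex hull of $\Theta$, gives $\mathcal M(\Theta)=\sup_Pe_P(1)\le2\,\cC(\Theta)$.

If $\Theta$ is star-shaped and $t\le1$, then $t\,e_P(t)$ is the Bayes risk of the law of $\sqrt t\,\beta$. This law is supported on $\Theta$, so $t\,e_P(t)\le\mathcal M(\Theta)$. Integrating over $[a^2,1]$ gives
\[
\cI(P)\le\cC(a\Theta)+\mathcal M(\Theta)\log(1/a).
\]
Taking the supremum over $P$ finishes the proof.\hfill$\blacksquare$

\subsection{Corollary~\ref{c:univ}}
In (a), $\Phi_X(M)\preceq\Phi_G(M)$ for every $M\succeq0$. Hence $\cI_X\le\cC_X\le\cC_G\le3\,\cI_G$.

In (b), write $X=X'+G$, where $G$ is a Gaussian design independent of $X'$ with $\Phi_G=\Phi_X/K$. Consider $y_\pm=(X'\pm G)\beta+\ep_\pm$ with independent noises. Each of these experiments has the law of the original one, so together they carry information at most $2\,\cI_X$. The vector $(y_+-y_-)/\sqrt2$ is an observation with design $\sqrt2\,G$. Thus $\cI_{\sqrt2G}\le2\,\cI_X$. Since $\log\det(I+cM)\le c\log\det(I+M)$ for $c\ge1$ and $M\succeq0$,
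\[
\cC_X\le\tfrac K2\,\cC_{\sqrt2G}\le\tfrac{3K}2\,\cI_{\sqrt2G}\le3K\,\cI_X .
\]
The other inequality is \eqref{eq:upper}.\hfill$\blacksquare$

\subsection{Theorem~\ref{t:feedback}}
For side information $W$, put $\Delta(W):=\E\log\det\E[\Sigma\mid W]-\E\log\det\Sigma$. Since $\E\tr(\E[\Sigma\mid W]^{-1}\Sigma)=p$, the expected divergence in the statement equals $\Delta(W)/2$.

Take $W$ conditionally independent of $v_1$ given $\Sigma$. The maximum entropy bound gives
\[
I(\Sigma;v_1)\le I(\Sigma;W)+h(v_1\mid W)-h(v_1\mid\Sigma)\le I(\Sigma;W)+\Delta(W)/2 .
\]
For the converse, take $W=(v_1+iv_2)/\sqrt2$. Theorem~\ref{t:ent} gives $\Delta(W)\le I(\Sigma;W)\le2I(\Sigma;v_1)$. This proves the first statement.

For the second, let $W_j:=(v_1,\dots,v_{2j})$. Applying Theorem~\ref{t:ent} conditionally on $W_{j-1}$ gives
\[
\Delta(W_j)\le I(\Sigma;v_{2j-1},v_{2j}\mid W_{j-1}).
\]
By Jensen's inequality, $\Delta(W_j)$ is nonincreasing in $j$. Summing over $j\le m/2$ gives $\frac m2\Delta(W_{m/2})\le I(\Sigma;W_{m/2})$, as claimed.\hfill$\blacksquare$

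\section{Proof of Theorem~\ref{t:ridge}}\label{a:ridge}

\subsection{A Variational Formula}
Extend $\Phi$ and $\Phi^*$ to complex matrices by linearity. For Hermitian $C,H\succ0$, define
\[
\psi(C,H):=\tr(H\Phi(C))+\big[\tr(C-I)-\log\det C\big]+\big[\tr(H-I)-\log\det H\big].
\]
The first term is nonnegative and the others are coercive. So $\psi$ has a minimizer, and the stationarity equations are \eqref{eq:fp}.

The solution is unique. The map $T(C):=\big(I+\Phi^*((I+\Phi(C))^{-1})\big)^{-1}$ is order preserving, and $T(cC)\prec c\,T(C)$ for $c>1$. Let $C$ and $C'$ be fixed points, and let $c$ be minimal with $C'\preceq cC$. If $c>1$, then $C'\preceq T(cC)\prec cC$, contradicting minimality. Thus $C'\preceq C$, and by symmetry $C'=C$. Complex conjugation preserves \eqref{eq:fp}, so the solution is real.

From now on $(C,H)$ denotes this solution. By \eqref{eq:fp}, we have $C\preceq I$, $H\preceq I$, and
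\[
\tr(I-H)=\tr(H\Phi(C))=\tr(I-C)=\bar D,\qquad\min\psi=\bar F .
\]
Since $-\log x\ge1-x$, we also have $\bar F\ge\bar D$.

\subsection{Upper Bounds}
Since $C^{-1}\succeq I$,
\[
\log\det(I+X^\top X)\le\log\det(C^{-1}+X^\top X)=-\log\det C+\log\det(I+XCX^\top).
\]
Jensen's inequality gives $F\le-\log\det C-\log\det H=\bar F+\bar D$.

Next we claim that, for every matrix $X$ and all $0\preceq H'\preceq I$ and $0\preceq C'\preceq I$,
\[
\tr\big[X^\top X(I+X^\top X)^{-1}\big]\le\tr(I-H')+\tr(I-C')+\tr(H'XC'X^\top).
\]
The right side is affine in each of $H'$ and $C'$, so it suffices to consider orthogonal projections. In that case $X-H'XC'$ has rank at most $j:=\tr(I-H')+\tr(I-C')$. The singular values then satisfy $\sigma_{i+j}(X)\le\sigma_i(H'XC')$, so the left side is at most $j+\|H'XC'\|_F^2$. This proves the claim. Taking $(C',H')=(C,H)$ and expectations gives $D\le3\bar D$.

\subsection{Lower Bounds in Part (a)}
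Let $Y:=H^{1/2}XC^{1/2}=\sum_kz_kU_k$, where $U_k:=H^{1/2}A_kC^{1/2}$. By \eqref{eq:fp},
\[
\sum_kU_kU_k^\top=I-H,\qquad\sum_kU_k^\top U_k=I-C,\qquad\E\|Y\|_F^2=\bar D .
\]
Expanding the fourth moment gives
\begin{align*}
\E\tr[(Y^\top Y)^2]={}&\sum_{k\ne l}\Big(\tr(U_k^\top U_kU_l^\top U_l)+\tr(U_kU_k^\top U_lU_l^\top)+\tr[(U_k^\top U_l)^2]\Big)\\
&+\sum_k\E z_k^4\,\tr[(U_k^\top U_k)^2].
\end{align*}
In the first sum, the first two terms are nonnegative. The third is at most $\|U_k^\top U_l\|_F^2$, which is the second. Hence
\[
\E\tr[(Y^\top Y)^2]\le\tfrac\mu3\big(\tr[(I-C)^2]+2\tr[(I-H)^2]\big)\le\mu\bar D .
\]
The singular values $\sigma_i$ of $Y$ are at most those of $X$. We may assume $\bar D>0$. By the Cauchy--Schwarz inequality,
\[
D\ge\E\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}\ge\frac{(\E\sum_i\sigma_i^2)^2}{\E\sum_i(\sigma_i^2+\sigma_i^4)}\ge\frac{\bar D}{1+\mu}.
\]

Now let $D(t)$, $\bar D(t)$ and $\bar F(t)$ refer to the design $\sqrt t\,X$. Direct differentiation gives $F=\int_0^1D(t)\,dt/t$. The function $\bar F(t)$ is a minimum of affine functions of $t$, and the minimizing one has slope $\bar D(t)/t$. Also $0\le\bar F(t)\le t\tr\Phi(I)$. So $\bar F=\int_0^1\bar D(t)\,dt/t$, and $F\ge\bar F/(1+\mu)$ follows.

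\subsection{Part (b)}
Let $X_1,X_2$ be independent copies of $X$, and put $\Xi:=(X_1+iX_2)/2=\sum_k\xi_kA_k$. The $\xi_k$ are independent circular Gaussians with $\E|\xi_k|^2=\frac12$. Define
\[
C_\Xi:=(I+\Xi^*\Xi)^{-1},\quad H_\Xi:=(I+\Xi\Xi^*)^{-1},\quad D_\Xi:=\E\tr(\Xi C_\Xi\Xi^*),\quad F_\Xi:=\E\log\det(I+\Xi^*\Xi).
\]
We integrate by parts, using $\E[\bar\xi_kf]=\frac12\E[\partial f/\partial\xi_k]$ and $\partial C_\Xi/\partial\xi_k=-C_\Xi\Xi^*A_kC_\Xi$:
\[
D_\Xi=\sum_k\E\big[\bar\xi_k\tr(\Xi C_\Xi A_k^\top)\big]
=\tfrac12\sum_k\E\tr\big[(I-\Xi C_\Xi\Xi^*)A_kC_\Xi A_k^\top\big]
=\tfrac12\E\tr(H_\Xi\Phi(C_\Xi)).
\]
Since $\E\tr(I-C_\Xi)=\E\tr(I-H_\Xi)=D_\Xi$, it follows that
\[
\bar F\le\E\,\psi(C_\Xi,H_\Xi)=2D_\Xi+2(F_\Xi-D_\Xi)=2F_\Xi .
\]

It remains to show that $F_\Xi\le F$. By the Cauchy--Binet formula, $\det(I+M^*M)$ is the sum of the squared moduli of all minors of $M$, with the empty minor equal to one. Hence $w\mapsto\log\det(I+M_w^*M_w)$ is subharmonic on $\CC$, where $M_w:=\Xi+w\bar\Xi$. Its value at $w=0$ has mean $F_\Xi$. For $w=e^{-2i\theta}$, we have $e^{i\theta}M_w=X_1\cos\theta-X_2\sin\theta$, which has the law of $X$. The sub-mean value inequality on the unit circle therefore gives $F_\Xi\le F$. Optimality is proved below.\hfill$\blacksquare$

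\section{Calculations for the Special Cases and Examples}\label{a:ex}

\paragraph{Case 1.} For the upper bound, let $Q$ be uniform over points $b$ whose images $Bb$ form a $\delta$-cover of $B\Theta$, and take $H=(I+\delta^2AA^\top)^{-1}$. Then $\rho_Q\le\log\mathcal N(\delta)+\Lambda(\delta)$ on $\Theta$.

For the lower bound, minimizing over $H$ gives $\ell(\beta;b,H)\ge\Lambda(\|B(\beta-b)\|)$. There are at least $\mathcal N(\delta)$ points of $B\Theta$ at mutual distance greater than $\delta$. For any $Q$, the ball of radius $\delta/2$ around one of them contains $Bb$ with probability at most $1/\mathcal N(\delta)$. Since $\Lambda(\delta/2)\ge\Lambda(\delta)/4$,
\[
\cC(\Theta)\ge\min\{\log\mathcal N(\delta),\Lambda(\delta)/4\}-\log2 .
\]
If $r_*>0$, choose $\delta$ with $\Lambda(\delta)=r_*/2$. Then $\log\mathcal N(\delta)\ge r_*/2$, and the bound follows.

\paragraph{Example 1.} The quadratic term of $\ell$ is $\frac12\sum_tH_{tt}\|\beta_t-b_t\|^2$. For $\beta\in\Theta$, the set $J:=\{t:\|\beta_t\|>1\}$ has at most $\sqrt n$ elements. Take $b=0$, and let $H$ be diagonal, equal to $1/n$ on $J$ and to $1$ elsewhere. Then $\ell\le\frac12(1+\sqrt n+\sqrt n\log n)$. There are at most $(n+1)^{\sqrt n}$ such sets, so a uniform $Q$ gives $\cC(\Theta)=O(\sqrt n\log n)$.

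Now fix one $H$. If all $H_{tt}\le\frac12$, Hadamard's inequality gives $\tr H-n-\log\det H\ge(\log2-\frac12)n$. Otherwise $H_{tt}>\frac12$ for some $t$. The ball of radius $\sqrt n$ in block $t$ contains $2^n$ points at mutual distance greater than $\sqrt n/2$. For any $Q$ that uses only this $H$, one of these points has $e^{-\rho_Q}\le2^{-n}+e^{-n/64}$. In both cases $\sup_\Theta\rho_Q$ is at least of order $n$.

\paragraph{Example 2.} Let $j$ be the true index. On the event $|z_j|\ge3$, it is the index of the largest $|y_t|$ with probability tending to one. Fano's inequality gives $\cI(P)\gtrsim\log n$, and trivially $\cI(P)\le\log n$. The pairwise bound is $-\E\log\int\operatorname{aff}(\beta,b)\,P(db)$, where $\operatorname{aff}$ is the Hellinger affinity. For two distinct parameters the affinity is
\[
\E\exp\big(-\tfrac18(z_1^2+z_2^2)\log n\big)=\big(1+\tfrac14\log n\big)^{-1}.
\]
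So the pairwise bound is at most $\log(1+\frac14\log n)$.

\paragraph{Example 3 and sharpness.} Here $n=d=\binom{2r+1}r$. Each basis $r$-vector can be extended by $r+1$ indices, and each basis $(r+1)$-vector contains $r+1$ indices. This gives $\Phi^*(I)=\Phi(I)=sI$. Hence $C=H=cI$ with $c(1+sc)=1$, and $\bar F=d\log s+O(1)$ as $s\to\infty$ with $r$ fixed.

On the other hand, $X^\top X$ equals $s\|z\|^2/(r+1)$ times the projection onto $\bigwedge^r(z^\perp)$. This projection has rank $\binom{2r}r=\frac{r+1}{2r+1}d$. Therefore
\[
D\to\frac{r+1}{2r+1}\,d,\qquad F=\frac{r+1}{2r+1}\,d\log s+O(1).
\]
Letting $r\to\infty$ shows that the constant in Theorem~\ref{t:ridge}(b) is optimal.

Finally, let $P=\normal(0,I)$. For any $W$, we have $I(\beta;W)\ge-\frac12\E\log\det C_W$ and $\E\tr C_W\le d$. The objective in \eqref{eq:C} is therefore at least
\[
\tfrac12\E\big[\tr(C_W-I)-\log\det C_W+\log\det(I+\Phi(C_W))\big]=\tfrac12\E\min_{H'}\psi(C_W,H')\ge\bar F/2 .
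\]
Thus $\cC(P)/\cI(P)\ge\bar F/F$, and the right side comes arbitrarily close to $2$. The same calculation with complex $z$, $\beta$ and $\ep$, and without the factors $\frac12$, applies to the complex model. This completes the proof of Theorem~\ref{t:main}.

\end{document}
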